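\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title[Rare configurations of zeros in the REM]{On the breakdown and the return of the Gaussian approximation for the partition function of the REM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how far into the tails the partition function of the random energy model (REM) follows its Gaussian limit near an inverse temperature $\beta$ with $0<\Re\beta<\sqrt{(\log 2)/2}$. The two functions can be coupled outside an event of probability $e^{-\kappa^2N/2+o(N)}$, with an explicit and optimal $\kappa$. Our main result is the exact exponential rate for finding at least $m$ complex zeros of the centred partition function within distance $r/\sqrt N$ of $\beta$, where $1\lesssim r\ll\sqrt N/\log N$ and $r^2\ll m\ll N/\log N$. For fixed $r$ and growing $m$, the rate is first Gaussian, then constant, then given by an explicit non-Gaussian curve, and from $m=2\kappa r\sqrt N$ on it is Gaussian again. For non-real $\beta$ and $1\ll r\ll\sqrt N$ we also find the rate of the hole probability. If $|\beta|^2>\log 2$, the results hold for the Fisher zeros as well.
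\end{abstract}

\maketitle

\section{Introduction}

Derrida's random energy model (REM) \cite{Der} assigns to each configuration $\sigma\in\mathcal S_N=\{-1,+1\}^N$ the energy $-\sqrt N X_\sigma$, where the $X_\sigma$ are independent standard normal random variables. Its \emph{partition function} at \emph{inverse temperature} $\beta$ is
\[
Z_N(\beta)=\sum_{\sigma\in\mathcal S_N}e^{\beta\sqrt N X_\sigma},
\]
and $N^{-1}\log Z_N(\beta)$ is the \emph{free energy}. For $0<\beta<\sqrt{(\log2)/2}$, Bovier, Kurkova and L\"owe \cite{BKL} showed that
\[
W_N=e^{\frac N2(\log 2-\beta^2)}\log\frac{Z_N(\beta)}{\E Z_N(\beta)}
\]
is asymptotically standard normal. Meiners and Reichenbachs studied the accuracy of this approximation in the tails. Their answer takes the form of a large deviation principle (LDP):

\begin{theorem}[Moderate deviations, \cite{MR}]\label{thm:MR}
Let $0<\beta<\sqrt{(\log2)/2}$ and $t_N\to\infty$. If $t_N=o(\sqrt N)$, then $W_N/t_N$ satisfies the LDP with speed $t_N^2$ and rate function $x^2/2$. If $\liminf t_N/\sqrt N>0$, then it satisfies the LDP at every speed $o(N)$ with a rate function that is infinite away from $0$.
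\end{theorem}

This theorem concerns a single temperature and speeds $o(N)$. We want to know how far these two restrictions can be relaxed. To this end we regard $Z_N$ as an entire function. Throughout the paper we fix
\[
\beta=a+ib,\qquad 0<a<\sqrt{(\log 2)/2},\quad b\in\mathbb R,\qquad\text{and put}\qquad \kappa=\frac{\log 2}{2a}-a>0 .
\]
The fluctuations near $\beta$ are described by
\begin{equation}\label{eq:gN}
g_N(z)=2^{-N/2}e^{-Na^2-2a\sqrt Nz}\,\big(Z_N-\E Z_N\big)\Big(\beta+\frac z{\sqrt N}\Big).
\end{equation}
For $b=0$, the value $g_N(0)$ is the linearisation of $W_N$ used in \cite{BKL,MR}. The Gaussian counterpart of $g_N$ is
\[
G(z)=e^{z^2/2}\sum_{j\ge0}\xi_j\frac{z^j}{\sqrt{j!}},
\]
with independent standard Gaussian $\xi_j$, which are real if $b=0$ and complex if $b\ne0$. We put $\theta=1/2$ in the real case and $\theta=1$ in the complex case.

Let $L_N(r)$ and $L(r)$ be the numbers of zeros of $g_N$ and $G$ in $\{|z|\le r\}$, counted with multiplicity. Thus $L_N(r)$ counts the complex inverse temperatures near $\beta$ at which the quenched and the annealed partition function agree. \emph{If $|\beta|^2>\log2$, all our results hold both with and without the term $\E Z_N$ in \eqref{eq:gN}.} Without this term, $L_N(r)$ counts the \emph{Fisher zeros}, which are the singularities of the free energy. Their density was predicted by Derrida \cite{Der91}, and Kabluchko and Klimovsky identified their local structure:

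\begin{theorem}[Local limit, {\cite[Theorem 2.3]{KK}}]\label{thm:KK}
If $|\beta|^2>\log 2$, the zeros of $z\mapsto Z_N(\beta+z/\sqrt N)$ converge in distribution, as a point process, to the zeros of $G$.
\end{theorem}

Rare events for the limiting zeros have been studied since the work of Sodin and Tsirelson \cite{ST}. The exact rates for overcrowding and for holes are due to Krishnapur and to Nishry.

\begin{theorem}[Gaussian zeros]\label{thm:gauss}
Let the $\xi_j$ be complex.
\begin{enumerate}[(i)]
\item \cite{Kri} For fixed $r>0$ and $m\to\infty$, we have $-\log\PP(L(r)\ge m)\sim\frac12m^2\log m$.
\item \cite{Nis,GN} For $r\to\infty$, we have $-\log\PP(L(r)=0)\sim\frac{e^2}4r^4$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:KK} gives no information on events whose probability tends to zero. So we ask the question of \cite{MR} for the whole function $g_N$: for which rare events does $G$ predict the correct exponential rate? Our first result shows how far one can go without looking at the event. We write $\|f\|_R=\max_{|z|\le R}|f(z)|$.

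\begin{theorem}[Optimal coupling]\label{thm:coupling}
Let $1\le R_N=o(\sqrt N)$. There are couplings of $g_N$ and $G$ such that
\[
\PP\big(\|g_N-G\|_{R_N}>e^{-\sqrt N}\big)\le e^{-\kappa^2N/2+o(N)} .
\]
Conversely, all couplings satisfy $\PP(|g_N(0)-G(0)|>1)\ge e^{-\kappa^2N/2-o(N)}$.
\end{theorem}

For $b=0$ this makes $W_N$ and $G(0)$ exponentially equivalent at every speed $o(N)$, and so it contains Theorem \ref{thm:MR}. One might expect that a Gaussian tail estimate, once it has failed at speed $N$, remains wrong further out in the tail. Overcrowding is a counterexample. To describe it, let
\[
\Psi(\nu)=\nu+\frac1\pi\Big(\sqrt{1-\nu^2/4}-\frac\nu2\arccos\frac\nu2\Big),\qquad 0\le\nu\le2 .
\]
This function increases strictly from $\Psi(0)=1/\pi$ to $\Psi(2)=2$, and $\Psi(\nu)>\nu$ for $\nu<2$. The following is our main result.

\begin{theorem}[Overcrowding in the REM]\label{thm:main}
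Let the radii $r=r_N$ and the integers $m=m_N$ satisfy
\[
\inf_N r_N>0,\qquad r=o\Big(\frac{\sqrt N}{\log N}\Big),\qquad \frac m{r^2}\to\infty,\qquad m=o\Big(\frac N{\log N}\Big),
\]
and assume that $m/(\kappa r\sqrt N)\to\mu\in[0,\infty]$. Put $\gamma_N=\frac\theta2\,m^2\log(m/r^2)$.
\begin{enumerate}[(i)]
\item If $\mu<1/\pi$, then
\[
-\log\PP(L_N(r)\ge m)\sim\min\Big\{\gamma_N,\frac{\kappa^2N}2\Big\}.
\]
\item If $1/\pi\le\mu<2$, then
\[
\lim_{N\to\infty}-\frac1{\gamma_N}\log\PP(L_N(r)\ge m)=\Big(\frac{\Psi^{-1}(\mu)}\mu\Big)^2<1 .
\]
\item If $\mu\ge2$, then $-\log\PP(L_N(r)\ge m)\sim\gamma_N$.
\end{enumerate}
\end{theorem}

For holes of radius $o(\sqrt N)$, in contrast, the Gaussian rate does not return.

\begin{theorem}[Holes in the REM]\label{thm:hole}
Let $b\neq0$, $r=r_N\to\infty$ and $r=o(\sqrt N)$. Then
\[
-\log\PP(L_N(r)=0)\sim\min\Big\{\frac{e^2}4r^4,\frac{\kappa^2N}2\Big\}.
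\]
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[1.] The Gaussian prediction in Theorem \ref{thm:main} is $\gamma_N$: our proof, applied to $G$ alone, gives $-\log\PP(L(r)\ge m)\sim\gamma_N$. Under the assumptions of the theorem, this prediction is therefore correct if and only if $\limsup\gamma_N/N\le\kappa^2/2$ or $\mu\ge2$. For fixed $r$ it fails, up to factors $1+o(1)$ at the endpoints, exactly in the window
\[
\kappa\sqrt{\frac{2N}{\theta\log N}}<m<2\kappa r\sqrt N .
\]
Inside this window, at $m=\kappa r\sqrt N/\pi$, the speed changes from $N$ to $N\log N$.
\item[2.] One state of unusually low energy costs $\kappa^2N/2$ and adds to $G$ a term close to $Ae^{\kappa\sqrt Nz}$. This can create a vertical line of zeros, $\kappa r\sqrt N/\pi$ of which lie in the disc. A minimum of a Gaussian cost and the cost of one large summand, as in (i), is familiar from heavy-tailed sums \cite{Nag}. In (ii) the two mechanisms work together: $G$ imitates a polynomial of degree less than $m$, and the exponential supplies the remaining zeros.
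\item[3.] Accordingly, $\Psi$ solves an extremal problem. Lemmas \ref{lem:extremal} and \ref{lem:sharp} show that the maximal number of zeros of $P(z)+e^{nz}$ in the unit disc, over polynomials $P$ of degree at most $\nu n$, is $(\Psi(\nu)+o(1))n$ for $0\le\nu<2$. General bounds on the zeros of exponential polynomials can be found in \cite{Tij,Voo,Wie}. We need the exact constant, which we have not found in the literature. Neither do we know of earlier rates for overcrowding or holes in the REM.
\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{thm:coupling}}

As in \cite{MR}, we truncate the summands of $Z_N$. However, we keep the large summands, and we couple the small ones to $G$ so accurately that the error cannot be seen at any speed used below. Throughout, $N$ is sufficiently large, $c$ and $C$ are positive constants independent of $N$, and $x_N\ll y_N$ means $x_N=o(y_N)$.

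We start with two standard estimates for $G$ (cf.\ \cite{ST,Kri}).

\begin{lemma}\label{lem:G}\mbox{}
\begin{enumerate}[(a)]
\item For $t\ge1$, the event $\mathcal B(t)=\{\|G\|_s\le2te^{5s^2}\text{ for all }s>0\}$ has probability at least $1-Ce^{-t^2/2}$.
\item For every entire function $h$, all $r,\delta>0$ and all integers $k\ge1$,
\[
\PP(\|G+h\|_r\le\delta)\le\prod_{j=0}^{k-1}\big(\delta\sqrt{j!}\,r^{-j}\big)^{2\theta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With the stated probability, $|\xi_j|\le t2^j$ for all $j$. The Cauchy--Schwarz inequality gives $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$, and (a) follows. On the event in (b), the $j$-th Taylor coefficient of $G+h$ has modulus at most $\delta r^{-j}$. This coefficient is $\xi_j/\sqrt{j!}$ plus a function of $\xi_0,\dots,\xi_{j-1}$. Since $\PP(|\xi_j+\zeta|\le x)\le x^{2\theta}$ for all $\zeta\in\mathbb C$, successive conditioning proves (b).
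\end{proof}

Put $\omega=\kappa\sqrt N$, $Y_\sigma=X_\sigma-2a\sqrt N$ and $w(y)=2^{-N/2}e^{\beta\sqrt N(y+2a\sqrt N)-Na^2}$. Let $Y$ have the law of $Y_\sigma$. Then
\[
g_N(z)=\sum_\sigma w(Y_\sigma)e^{Y_\sigma z}-h_N(z),\qquad h_N(z)=2^N\E\big[w(Y)e^{Yz}\big].
\]
Direct calculation gives
\begin{equation}\label{eq:w}
|w(y)|=e^{a\sqrt N(y-\omega)},\qquad 2^N\E\big[|w(Y)|^2\phi(Y)\big]=\E\phi(X)
\end{equation}
for a real standard normal $X$ and integrable $\phi(X)$. It also gives
\begin{equation}\label{eq:mean}
|h_N(z)|=e^{N(\log2-|\beta|^2)/2+o(N)}\qquad\text{for }|z|=o(\sqrt N).
\end{equation}

Let $R=R_N\ge1$ and $\lambda=\lambda_N$ satisfy
\begin{equation}\label{eq:lambda}
R\sqrt N\ll\lambda\ll N,\qquad\text{and put}\qquad\eta=\frac\lambda{a\sqrt N}=o(\sqrt N).
\end{equation}
We call a state $\sigma$ \emph{exceptional} if $|w(Y_\sigma)|>e^{-\lambda}$, that is, if $Y_\sigma>\omega-\eta$. Let $\ell$ be the number of exceptional states, let $q_N=\E\ell$, and let
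\[
J_N(z)=\sum_{\sigma\text{ exceptional}}w(Y_\sigma)e^{Y_\sigma z}.
\]
Since $(\kappa+2a)^2/2-\log2=\kappa^2/2$, we have
\begin{equation}\label{eq:q}
q_N=e^{-\kappa^2N/2+o(N)},\qquad \PP(\ell\ge j)\le q_N^{\,j}\quad(j=1,2,\dots).
\end{equation}
For $e^{-\lambda}<A\le e^\lambda$, let $\mathcal J(A)$ be the event that exactly one state is exceptional and that it satisfies $A\le|w(Y_\sigma)|\le2A$. The last condition confines $Y_\sigma$ to an interval of length $\log2/(a\sqrt N)$ at distance $o(\sqrt N)$ from $\omega$. Hence, uniformly in $A$,
\begin{equation}\label{eq:one}
\PP(\mathcal J(A))=e^{-\kappa^2N/2+o(N)} .
\end{equation}

We use Zaitsev's theorem \cite{Zai}, in the coupling form provided by Strassen's theorem. Consider a sum of independent centred random vectors in $\mathbb R^d$, each of norm at most $B$, and let $\delta>0$. The sum can be coupled to a centred Gaussian vector with the same covariance so that their distance exceeds $\delta$ with probability at most
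\begin{equation}\label{eq:zai}
Cd^{5/2}\exp\big(-\delta/(Cd^{5/2}B)\big),
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lem:dec}
Under \eqref{eq:lambda}, there is a coupling in which $G$ is independent of the exceptional states and their energies, and
\[
g_N=G+J_N+E_N,\qquad \PP\big(\|E_N\|_R>e^{-\lambda/2}\big)\le e^{-N^3}.
\]
If $|\beta|^2>\log2$, the same holds when $\E Z_N$ is omitted from \eqref{eq:gN}.
\end{lemma}

\begin{proof}
Let $Y'_\sigma$ be independent copies of $Y$ conditioned on $Y\le\omega-\eta$. We generate $(Y_\sigma)$ by replacing each $Y'_\sigma$, independently and with probability $2^{-N}q_N$, by a copy of $Y$ conditioned on $Y>\omega-\eta$. We shall construct $G$ from $(Y'_\sigma)$ and auxiliary randomness alone, which gives the claimed independence.

Put $\zeta_\sigma(z)=w(Y'_\sigma)e^{Y'_\sigma z}$ and $F=\sum_\sigma(\zeta_\sigma-\E\zeta_\sigma)$. By \eqref{eq:w} and \eqref{eq:lambda},
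\begin{equation}\label{eq:small}
\|\zeta_\sigma\|_{4R}\le e^{4R\omega-(a\sqrt N-4R)(\omega-Y'_\sigma)}\le e^{-(1-o(1))\lambda}.
\end{equation}
The effect of the conditioning on moments is controlled by
\[
2^N\E\big[(|w(Y)|+|w(Y)|^2)e^{8RY};\,Y>\omega-\eta\big]\le(e^\lambda+1)\,\E\big[e^{8RX};\,X>\omega-\eta\big]\le e^{-cN}.
\]
The normalising factor of the conditioned law is $1+O(2^{-N})$. By \eqref{eq:mean}, both $2^{-N}\|h_N\|_{4R}$ and $2^{-N}\|h_N\|_{4R}^2$ are exponentially small. So \eqref{eq:w} yields, uniformly for $|z|,|z'|\le4R$,
\begin{align*}
2^N\E\zeta_\sigma(z)&=h_N(z)+O(e^{-cN}),\\
\E F(z)\overline{F(z')}&=e^{(z+\overline{z'})^2/2}+O(e^{-cN}),\\
\E F(z)F(z')&=e^{4iabN}e^{(z+z'+2ib\sqrt N)^2/2}+O(e^{-cN}).
\end{align*}
The last expression is $O(e^{-cN})$ if $b\ne0$. Thus, for every $b$, both kernels agree with those of $G$ up to $O(e^{-cN})$. The first line and \eqref{eq:small} show that
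\begin{equation}\label{eq:gF}
\|g_N-F-J_N\|_R\le\ell e^{-(1-o(1))\lambda}+e^{-cN}.
\end{equation}
If $|\beta|^2>\log2$, then $h_N=O(e^{-cN})$, and \eqref{eq:gF} holds without the centring too.

For an entire function $f$, let $\mathbf c(f)\in\mathbb R^{2N}$ list the real and imaginary parts of the first $N$ Taylor coefficients of $f(4Rz)$. Let $\Sigma$ and $\Sigma_0$ be the covariance matrices of $\mathbf c(F)$ and $\mathbf c(G)$. Cauchy's formula gives $\|\Sigma-\Sigma_0\|\le e^{-cN}$ in operator norm. By \eqref{eq:small}, we may apply \eqref{eq:zai} with $B=e^{-(1-o(1))\lambda}$. We obtain a standard normal vector $\Xi\in\mathbb R^{2N}$ with
\[
\PP\big(|\mathbf c(F)-\Sigma^{1/2}\Xi|>e^{-2\lambda/3}\big)\le\exp(-e^{\lambda/4}).
\]
Choose $G$ such that $\mathbf c(G)=\Sigma_0^{1/2}\Xi$, and recall that $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}$.

Outside an event of probability $e^{-cN^4}$, this coupling succeeds, $|\Xi|\le N^2$, $\ell\le N^3$, and $\mathcal B(N^2)$ occurs. Then $|\mathbf c(F)-\mathbf c(G)|\le2e^{-2\lambda/3}$, and both $\|F\|_{4R}$ and $\|G\|_{4R}$ are at most $2^N$. On $\{|z|\le R\}$, the Taylor terms of degree at least $N$ therefore contribute $O(4^{-N}2^N)$. Hence $\|F-G\|_R\le Ce^{-2\lambda/3}$, and \eqref{eq:gF} completes the proof.
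\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Choose any $\lambda$ as in \eqref{eq:lambda}. The first claim follows from Lemma \ref{lem:dec} and \eqref{eq:q}, because $J_N=0$ when $\ell=0$.

On $\mathcal J(e^\lambda)\cap\{|G(0)|\le1\}\cap\{|E_N(0)|\le1\}$ we have $|g_N(0)|>N+1$. By \eqref{eq:one}, the law of $g_N(0)$ thus satisfies $\PP(|g_N(0)|>N+1)\ge e^{-\kappa^2N/2-o(N)}$. Since $\PP(|G(0)|>N)\le2e^{-N^2/2}$, the second claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The proof rests on the following idea. Forcing $G$ to behave like a polynomial of degree $k$ on a disc of radius $r$ costs $\frac\theta2k^2\log(k/r^2)$. If $\mu>0$, an exceptional state is cheap compared with $\gamma_N$. So we have to find the least $k$ for which a polynomial of degree $k$, together with the exceptional terms, can have $m$ zeros in the disc. The upper bound has to allow for many exceptional states, and for cancellation both among them and with the polynomial. We treat this deterministic problem first.

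Let $n=n_N\to\infty$ be a scale. A sequence of entire functions $f_N$ has \emph{profile} $v$ if $n^{-1}\log|f_N|\to v$ in $L^1_{\rm loc}(\mathbb C)$, where $v\not\equiv-\infty$ is subharmonic. The sequence is \emph{negligible} if $n^{-1}\log\|f_N\|_s\to-\infty$ for every $s$. We write $\tau_v=\Delta v/(2\pi)$ for the Riesz measure, $2\partial v=v_x-iv_y$, and $D_s=\{|z|\le s\}$. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $n^{-1}\log|f_N|$ is locally uniformly bounded above, then some subsequence is negligible or has a profile.
\item[(F2)] If $f_N$ has profile $v$, then $\limsup n^{-1}\log\|f_N\|_s\le\max_{D_s}v$. Moreover, $v\in W^{1,1}_{\rm loc}$ and $f_N'/(nf_N)\to2\partial v$ in $L^1_{\rm loc}$. The zero counting measures of $f_N$, divided by $n$, converge vaguely to $\tau_v$.
\item[(F3)] Adding a negligible sequence does not change a profile. If two sequences have profiles $v_1$ and $v_2$ with $v_1\ne v_2$ almost everywhere, then their sum has profile $\max(v_1,v_2)$.
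\item[(F4)] If $V\not\equiv-\infty$ is subharmonic and $V\le C+\nu\log^+|z|$, then $\tau_V(\mathbb C)\le\nu$ and $2\partial V(z)=\int(z-\zeta)^{-1}\,d\tau_V(\zeta)$ almost everywhere.
\item[(F5)] If $\|f_N\|_1\ge1$ and $\|f_N\|_s\le e^{o(n)}$ for every $s$, then $f_N$ has profile $0$.
\end{itemize}
For (F1) and (F2) see \cite[Section 3.2]{Hor}. Fact (F3) follows from them by passing to almost everywhere convergent subsequences. Fact (F4) follows from Jensen's formula and the Hadamard representation \cite[Chapter 4]{HK}, and (F5) follows from (F1), (F2) and (F4).

The first lemma is a variant of a growth estimate of Tijdeman \cite{Tij}.

\begin{lemma}\label{lem:growth}
Let $y_1,\dots,y_d\in[-T,T]$, and let $f$ be entire with $\prod_{i=1}^d(\partial_z-y_i)f=0$. Then
\[
|f(z)|\le d\,\max(1,|z|)^d\,e^{T(1+|\Re z|)}\,\|f\|_1\qquad(z\in\mathbb C).
\]
\end{lemma}

\begin{proof}
Let $\phi_j(z)$ be the divided difference of $y\mapsto e^{yz}$ at $y_1,\dots,y_{j+1}$, and let $c_j$ be the value of $\prod_{i\le j}(\partial_z-y_i)f$ at $0$. Then $f=\sum_{j=0}^{d-1}c_j\phi_j$. Indeed, for $f(z)=e^{y_iz}$ this is Newton's interpolation formula. At repeated nodes, its derivatives in $y$ give the identity for the remaining basic solutions $z^pe^{y_iz}$.

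The Hermite--Genocchi formula gives $|\phi_j(z)|\le|z|^je^{T|\Re z|}/j!$. Cauchy's estimates give $|c_j|\le\sum_{i=0}^j\binom jiT^{j-i}\,i!\,\|f\|_1\le j!\,e^T\|f\|_1$. Summing over $j$ proves the claim.
\end{proof}

For $\nu,\rho\ge0$ define
\[
M(\nu,\rho)=\nu+\frac1{2\pi}\int_{-\pi}^\pi\Big(\rho\cos t-\frac\nu2\Big)^+dt .
\]
This function is continuous, homogeneous of degree one, and strictly increasing in $\nu$. We have $M(\nu,1)=\Psi(\nu)$ for $\nu\le2$, and $M(\nu,\rho)=\nu$ for $\nu\ge2\rho$.

The next lemma is the key to the upper bound. Passing a Wronskian to a subharmonic limit, as we do in its proof, is in the spirit of Eremenko and Sodin \cite{ES}.

\begin{lemma}\label{lem:extremal}
Let $f_N(z)=P_N(z)+S_N(z)e^{\rho_Nnz}$ satisfy $\|f_N\|_1=1$, where $0\le\rho_N\to\rho<\infty$. Assume that $P_N$ is a polynomial of degree at most $\nu n$, and that $S_N$ is a linear combination of $o(n)$ functions $e^{yz}$ with real $y$ and $\max|y|=o(n)$. If $u_N$ is negligible, then $f_N+u_N$ has at most $(M(\nu,\rho)+o(1))n$ zeros in $D_1$.
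\end{lemma}

\begin{proof}
We may pass to subsequences freely. By Lemma \ref{lem:growth} and (F1), we can assume that $f_N$ has a profile $v\le\nu\log^+|z|+\rho(1+|z|)$. By (F2) and (F3), it suffices to show that $\tau_v(D_1)\le M(\nu,\rho)$.

If $\rho=0$ or $S_N\equiv0$, then $v\le\nu\log^+|z|$, and (F4) gives the claim. So let $\rho>0$ and $S_N\not\equiv0$. By Lemma \ref{lem:growth} and (F5), the sequence $\hat S_N=S_N/\|S_N\|_1$ has profile $0$.

We first show that $\|P_N\|_1\le e^{Cn}$. Otherwise $f_N/\|P_N\|_1$ is negligible along a subsequence, and we may assume that $P_N/\|P_N\|_1$ has a profile $U\le\nu\log^+|z|$. By (F3), $U$ is also the profile of $S_Ne^{\rho_Nnz}/\|P_N\|_1$. Hence $U=\rho\Re z+\mathrm{const}$, which contradicts its logarithmic growth.

Now put $Q_N=\hat S_N(P_N'-\rho_NnP_N)-\hat S_N'P_N$. This expression does not change when $P_N$ is replaced by $f_N$, so
\begin{equation}\label{eq:wronski}
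\frac{f_N'}{nf_N}-\rho_N-\frac{\hat S_N'}{n\hat S_N}=\frac{Q_N}{n\hat S_Nf_N}.
\end{equation}
By the bound on $P_N$ and (F1), we may assume that $Q_N$ is negligible or has a profile $V\le C+\nu\log^+|z|$. We may also assume that all the $L^1_{\rm loc}$ limits hold almost everywhere. By (F2), the left-hand side of \eqref{eq:wronski} then tends to $2\partial v-\rho$. At almost every point where this limit is not zero, taking logarithms in \eqref{eq:wronski} gives $n^{-1}\log|Q_N|\to v$.

If $Q_N$ is negligible, it follows that $2\partial v=\rho$ almost everywhere, and so $\tau_v=0$. Otherwise, at almost every point we have $2\partial v=\rho$ or $v=V$. The gradients of two $W^{1,1}_{\rm loc}$ functions agree almost everywhere on the set where the functions agree. Therefore
\begin{equation}\label{eq:dichotomy}
2\partial v(z)\in\Big\{\rho,\ \int\frac{d\tau_V(\zeta)}{z-\zeta}\Big\}\qquad\text{for almost every }z,
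\end{equation}
where $\tau_V(\mathbb C)\le\nu$ by (F4).

For almost every $s>1$, \eqref{eq:dichotomy} holds almost everywhere on the circle $z=se^{it}$, and
\[
\tau_v(D_s)=\frac1{2\pi}\int_{-\pi}^\pi\Re\big(2z\,\partial v(z)\big)\,dt .
\]
Let $\Gamma$ be the set of $t$ at which $2\partial v(se^{it})\ne\rho$. We have
\[
\Re\frac z{z-\zeta}=\frac12+\frac{s^2-|\zeta|^2}{2|z-\zeta|^2}.
\]
The last term is non-positive if $|\zeta|\ge s$. If $|\zeta|<s$, it is half a Poisson kernel, so it is positive and has mean $1/2$ over the circle. Consequently,
\[
\tau_v(D_s)\le\nu\Big(\frac{|\Gamma|}{4\pi}+\frac12\Big)+\frac1{2\pi}\int_{\Gamma^c}\rho s\cos t\,dt
=\nu+\frac1{2\pi}\int_{\Gamma^c}\Big(\rho s\cos t-\frac\nu2\Big)dt\le M(\nu,\rho s).
\]
Letting $s\downarrow1$ finishes the proof.
\end{proof}

To attain this bound, we put the zeros of the polynomial on the circle in such a way that the exponential dominates exactly on the arc where $\rho\cos t>\nu/2$.

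\begin{lemma}\label{lem:sharp}
Let $0\le\nu<2$. There are a constant $c_\nu\in\mathbb R$ and real monic polynomials $P_N$ of degree $\lfloor\nu n\rfloor$, with all zeros on the unit circle, that have the following properties. The sequence $P_N$ has a profile $U$, we have $U\ne\Re z+c_\nu$ almost everywhere, and $v=\max(U,\Re z+c_\nu)$ satisfies $\tau_v(D_1)\ge\Psi(\nu)$.
\end{lemma}

\begin{proof}
The measure $\pi^{-1}(x-\cos t)^+dt$ on the unit circle has mass $0$ for $x=-1$, and mass greater than $\nu$ for $x=\nu/2$. Choose $x\in[-1,\nu/2)$ such that its mass is $\nu$, and let
\[
U(z)=\frac1\pi\int_{-\pi}^\pi\log|z-e^{it}|\,(x-\cos t)^+\,dt .
\]
Approximating the measure weakly by point sets that are symmetric under conjugation gives the polynomials $P_N$.

Write $(x-\cos t)^+=x-\cos t+(\cos t-x)^+$. The integrals of $\log|e^{i\varphi}-e^{it}|$ against $1$ and $\cos t$ are $0$ and $-\pi\cos\varphi$. Hence
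\[
U(e^{i\varphi})-\cos\varphi=\frac1\pi\int_{-\pi}^\pi\log|e^{i\varphi}-e^{it}|\,(\cos t-x)^+\,dt .
\]
This function of $\varphi$ is even, and it is non-decreasing on $[0,\pi]$. Indeed, $(\cos t-x)^+$ is a positive mixture of indicators of intervals $[-p,p]$ with $p\le\pi$, and for almost every $\varphi\in[0,\pi]$,
\[
\frac d{d\varphi}\int_{-p}^p\log|e^{i\varphi}-e^{it}|\,dt=\log\frac{|\sin((\varphi+p)/2)|}{|\sin((\varphi-p)/2)|}\ge0 .
\]
Put $t_0=\arccos(\nu/2)$, $c_\nu=U(e^{it_0})-\cos t_0$ and $h(z)=\Re z+c_\nu$. On the unit circle we then have $v=h$ for $|t|\le t_0$, and $v=U$ elsewhere. The function $U-h$ is harmonic and non-constant on the complement of a proper arc, so its zero set has measure zero.

For $s>1$, the increment $v(se^{it})-v(e^{it})$ is at least that of $h$ if $|t|\le t_0$, and at least that of $U$ otherwise. The increment of $U$ has mean $\nu\log s$ over the whole circle. The closed arc $|t|\le t_0$ does not meet the support of $\tau_U$, and on this arc the radial derivative of $U$ equals $\nu/2$. Jensen's formula now gives
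\[
\tau_v(D_1)=\lim_{s\downarrow1}\int_{-\pi}^\pi\frac{v(se^{it})-v(e^{it})}{2\pi\log s}\,dt\ge\nu+\frac1{2\pi}\int_{-t_0}^{t_0}\Big(\cos t-\frac\nu2\Big)dt=\Psi(\nu).\qedhere
\]
\end{proof}

The last lemma bounds the cost of imitating a given polynomial. For $P_N=z^k$ it is essentially Krishnapur's construction \cite{Kri}.

\begin{lemma}\label{lem:imitate}
Let $\inf r_N>0$, let $k=k_N$ satisfy $k/r^2\to\infty$, and let $\eps>0$. Let $P_N$ be real monic polynomials of degree $k$ with all zeros in $D_1$. There are numbers $\delta_N>0$ with $|\log\delta_N|=O(k\log(k/r^2))$, and events depending only on $G$, of probability at least
\[
\exp\Big(-(1+\eps+o(1))^2\,\frac\theta2\,k^2\log\frac k{r^2}\Big),
\]
on which $G(rz)=\delta_Ne^{r^2z^2/2}(P_N(z)+u_N(z))$ with $u_N$ negligible on the scale $k$.
\end{lemma}

\begin{proof}
Put $K=\lceil(1+\eps)k\rceil$, $d_j=r^j/\sqrt{j!}$ and $\delta_N=2^{-k}d_k$. Let $p_j$ be the coefficients of $P_N$, so that $|p_j|\le2^k$, and $p_j=0$ for $j>k$. Consider the event
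\[
|\xi_jd_j-\delta_Np_j|\le d_K\quad(j<K),\qquad|\xi_j|\le2^j\quad(j\ge K).
\]
The sequence $d_j$ is unimodal, and $d_K\le d_k\le1=d_0$. So for $j<K$ the condition confines $\xi_j$ to a disc of radius $d_K/d_j\le1$ with centre in $[-1,1]$. Since $d_K/d_j\ge(r^2/K)^{(K-j)/2}$, the event has probability at least $c^K(r^2/K)^{\theta K(K+1)/2}$. On this event, for fixed $s\ge1$,
\[
\|u_N\|_s\le3(2s)^Kd_K/\delta_N\le3(4s)^K(r^2/k)^{\eps k/2}.
\]
Hence $u_N$ is negligible.
\end{proof}

We can now prove the main theorem. The deterministic lemmata will be applied to an arbitrary sequence of outcomes, one for each $N$, from the events under consideration. Their conclusions therefore hold uniformly on these events.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Lambda=\log(m/r^2)$, so that $\Lambda\to\infty$ and $\Lambda=O(\log N)$. We use Lemma \ref{lem:dec} with $R=r\log N$ and
\[
(m+r\sqrt N)\log N\ll\lambda\ll N .
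\]
Since $\gamma_N=o(N^2)$, the event $\{\|E_N\|_R>e^{-\lambda/2}\}$ may be discarded in all upper and lower bounds.

\smallskip
\emph{Upper bounds.} We work on the scale $n=m$. Fix $\alpha\in(0,1)$ and $\eps\in(0,1/4)$, and put
\[
k=\lfloor\alpha m\rfloor,\qquad\delta=e^{-(1/2-\eps)k\Lambda}.
\]
As $\gamma_N/N=o(m)$, there are integers $\bar\ell$ with $1+\gamma_N/N\ll\bar\ell\ll m$. Let
\[
\mathcal G=\mathcal B(e^m)\cap\{\ell\le\bar\ell\}\cap\{\|G+J_N\|_r>\delta\}.
\]
We apply Lemma \ref{lem:G}(b) conditionally on $J_N$, using $\sqrt{j!}\,r^{-j}\le e^{j\Lambda/2}$ for $j<k$. Together with Lemma \ref{lem:G}(a) and \eqref{eq:q}, this gives
\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le\exp\big(-(1-4\eps-o(1))\alpha^2\gamma_N\big).
\end{equation}

Assume that $\mathcal G$ occurs, and let $P_N$ consist of the terms of degree less than $k$ in the Taylor series of $G(rz)$. Cauchy's estimates for $G$ at radius $\sqrt m$ give, for fixed $s$,
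\[
\|G(r\,\cdot)-P_N\|_s\le4e^{6m}s^ke^{-k\Lambda/2}.
\]
Put $f_N(z)=P_N(z)+J_N(rz)$. Since $\Lambda\to\infty$ and $m\Lambda=o(\lambda)$, we conclude that
\begin{equation}\label{eq:reduce}
\|f_N\|_1\ge\delta/2\qquad\text{and}\qquad\frac{g_N(r\,\cdot)-f_N}{\|f_N\|_1}\ \text{ is negligible}.
\end{equation}
We distinguish three cases. The second and third are needed only for $\mu>0$, and then $r\eta=o(r\sqrt N)=o(m)$.

\emph{Case 1: $\ell=0$.} By \eqref{eq:reduce} and Lemma \ref{lem:extremal} with $\rho=0$, we have $L_N(r)\le(\alpha+o(1))m<m$.

\emph{Case 2: $\mu>0$, $\ell\ge1$, and $|w(Y_\sigma)|\le e^\lambda$ for all $\sigma$.} Every exceptional state has $|Y_\sigma-\omega|\le\eta$. Hence $J_N(rz)=S_N(z)e^{r\omega z}$, where $S_N$ is a sum of at most $\bar\ell$ exponentials with frequencies in $[-r\eta,r\eta]$. Since $r\omega/m\to1/\mu$, Lemma \ref{lem:extremal} and \eqref{eq:reduce} give
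\[
L_N(r)\le\big(M(\alpha,1/\mu)+o(1)\big)m .
\]

\emph{Case 3: $\mu>0$ and $w_*=\max_\sigma|w(Y_\sigma)|>e^\lambda$.} Let $Y_*=\max_\sigma Y_\sigma>\omega+\eta$, and put
\[
S_N(z)=\sum_{\sigma:\,Y_\sigma\ge Y_*-\eta}\frac{w(Y_\sigma)}{w_*}\,e^{(Y_\sigma-Y_*)rz}.
\]
All states in this sum are exceptional, so it has at most $\bar\ell$ terms. The point $z_0=-ib\sqrt N/r$ corresponds to the real inverse temperature $a$. At this point all terms have the same argument, and thus $|S_N(z_0)|\ge1$. Since $\Re z_0=0$, Lemma \ref{lem:growth} gives
\[
\|S_N\|_1\ge\bar\ell^{\,-1}(C\sqrt N)^{-\bar\ell}e^{-r\eta}=e^{-o(\lambda)}.
\]
Now divide $g_N(rz)$ by $w_*e^{Y_*rz}$, and let $|z|\le s$. Each exceptional term not included in $S_N$ contributes at most $e^{-(a\sqrt N-rs)\eta}=e^{-(1-o(1))\lambda}$. Moreover, $\|G+E_N\|_{rs}\le e^{O(m)}$, whereas
\[
|w_*e^{Y_*rz}|\ge e^{(a\sqrt N-rs)(Y_*-\omega)-rs\omega}\ge e^{(1-o(1))\lambda}.
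\]
So the quotient differs from $S_N$ by at most $e^{-(1-o(1))\lambda}\|S_N\|_1$ on $D_s$. Since $m\ll\lambda$, Lemma \ref{lem:extremal} with $\nu=\rho=0$ gives $L_N(r)=o(m)$.

Case 1 shows that $\PP(L_N(r)\ge m)\le q_N+\PP(\mathcal G^c)+e^{-N^3}$. Letting $\alpha\uparrow1$ and $\eps\downarrow0$ in \eqref{eq:good} proves the upper bound on the probability in (i).

If $\mu>0$ and $M(\alpha,1/\mu)<1$, the three cases together show that $L_N(r)<m$ on $\mathcal G$. For $1/\pi<\mu<2$ we have $M(\alpha,1/\mu)=\Psi(\alpha\mu)/\mu$, so every $\alpha<\Psi^{-1}(\mu)/\mu$ is admissible. For $\mu\ge2$ we have $M(1,1/\mu)=1$, so every $\alpha<1$ is admissible. Now \eqref{eq:good} gives the upper bounds in (ii) and (iii). For $\mu=1/\pi$ the upper bound is trivial.

\smallskip
\emph{Lower bound without exceptional states.} Apply Lemma \ref{lem:imitate} with $P_N=z^m$, and intersect the resulting event with the independent event $\{\ell=0\}$. Since $|\log\delta_N|+r^2=o(\lambda)$, we get
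\[
g_N(rz)=\delta_Ne^{r^2z^2/2}(z^m+o(1))\qquad\text{uniformly for }|z|=1 .
\]
Rouch\'e's theorem gives $L_N(r)=m$. As $\eps$ is arbitrary,
\begin{equation}\label{eq:lower}
\PP(L_N(r)\ge m)\ge e^{-(1+o(1))\gamma_N}
\end{equation}
for every $\mu$. This completes the proof of (iii).

\smallskip
\emph{Lower bound with one exceptional state.} Let $\mu<2$. Choose $\nu\in[0,2)$ and $\eps\in(0,1)$ with $(1-\eps)\Psi(\nu)>\mu$. Put $r'=(1-\eps)r$ and work on the scale $n=r'\omega$. Note that $r^2=o(n)$ and $n\log N=o(\lambda)$. Take $P_N$, $U$, $c_\nu$ and $v$ from Lemma \ref{lem:sharp}.

If $\nu>0$, let $\mathcal A$ and $\delta_N$ be the event and the number given by Lemma \ref{lem:imitate} for $P_N$, $k=\lfloor\nu n\rfloor$ and the radius $r'$. If $\nu=0$, let $\delta_N=1$ and $\mathcal A=\mathcal B(N)\cap\{|\xi_0|\ge1\}$, so that $\PP(\mathcal A)\ge c$. In both cases $|\log\delta_N|=o(\lambda)$. On $\mathcal A$, the sequence $G(r'z)/\delta_N$ has profile $U$, by (F3) if $\nu>0$ and by (F5) if $\nu=0$.

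On the independent event $\mathcal J(\delta_Ne^{c_\nu n})$, the exceptional state has $Y_\sigma\sim\omega$. Hence $J_N(r'z)/\delta_N$ has profile $\Re z+c_\nu$. The sequence $E_N(r'z)/\delta_N$ is negligible. By (F3), $g_N(r'z)/\delta_N$ therefore has profile $v$ on the intersection of the two events. The open disc of radius $r/r'$ contains $D_1$, so (F2) gives
\[
L_N(r)\ge(\Psi(\nu)-o(1))(1-\eps)\kappa r\sqrt N\ge m .
\]
By \eqref{eq:one},
\[
\PP(L_N(r)\ge m)\ge\PP(\mathcal A)\,e^{-\kappa^2N/2-o(N)}-e^{-N^3}.
\]

If $\mu<1/\pi$, we can take $\nu=0$. Together with \eqref{eq:lower}, this completes the proof of (i).

If $1/\pi\le\mu<2$, then $N=o(\gamma_N)$, $k\sim(1-\eps)(\nu/\mu)m$ and $\log(k/r'^2)\sim\Lambda$. Thus
\[
\limsup_{N\to\infty}-\frac1{\gamma_N}\log\PP(L_N(r)\ge m)\le(1+\eps)^2(1-\eps)^2\Big(\frac\nu\mu\Big)^2 .
\]
Letting $\eps\downarrow0$ and then $\nu\downarrow\Psi^{-1}(\mu)$ completes the proof of (ii).
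\end{proof}

\section{Proof of Theorem \ref{thm:hole}}

One large summand removes all zeros from the disc. If there is no exceptional state, a hole of $g_N$ is almost a hole of $G$, and conversely. As in \cite{ST}, we use that the logarithm of the modulus is harmonic in a hole.

\begin{proof}[Proof of Theorem \ref{thm:hole}]
Use Lemma \ref{lem:dec} with $R=2r$ and $r\sqrt N+N^{3/4}\ll\lambda\ll N$. On $\mathcal J(e^\lambda)\cap\mathcal B(N)$ we have $|J_N|\ge e^{(1-o(1))\lambda}$ and $|G|\le e^{o(\lambda)}$ throughout $D_r$. Hence
\begin{equation}\label{eq:holejump}
\PP(L_N(r)=0)\ge e^{-\kappa^2N/2-o(N)}.
\end{equation}
Define $r_*$ by $e^2r_*^4/4=\kappa^2N/2$. The hole probability decreases in $r$. In view of \eqref{eq:holejump}, it therefore suffices to treat $r\le r_*=O(N^{1/4})$.

Lemma \ref{lem:G}(b) with $k=\lfloor r^2/4\rfloor$ gives $\PP(\|G\|_{r/2}\le e^{-r^3})\le e^{-cr^5}$. So outside an event of probability $e^{-cr^5}$, we have $\|G\|_{r/2}>e^{-r^3}$, $\|E_N\|_{2r}\le e^{-\lambda/2}$, and $\mathcal B(e^{r^2})$ occurs. Assume this, and assume that $\ell=0$. Since $r^3\ll\lambda$, both $f=G$ and $f=g_N$ satisfy
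\[
\|f\|_{2r}\le e^{22r^2},\qquad\|f\|_{r/2}\ge\tfrac12e^{-r^3}.
\]
Let $0<\eps<1/2$ and $s\in\{1,1+\eps\}$, and suppose that one of these two functions $f$ has no zero in $D_{sr}$. Harnack's inequality for $22r^2-\log|f|$ gives $|f|\ge e^{-C_\eps r^3}>e^{-\lambda/2}$ on $D_{(s-\eps)r}$. The other function thus has no zero in this smaller disc. By the independence of $G$ and $\ell$,
\begin{align*}
\PP(L_N(r)=0)&\ge(1-q_N)\,\PP\big(L((1+\eps)r)=0\big)-e^{-cr^5},\\
\PP(L_N(r)=0)&\le\PP\big(L((1-\eps)r)=0\big)+q_N+e^{-cr^5}.
\end{align*}
The claim follows from Theorem \ref{thm:gauss}(ii), \eqref{eq:q} and \eqref{eq:holejump} by letting $\eps\downarrow0$.
\end{proof}

\begin{remark}
Our proofs do not cover the critical line $a=\sqrt{(\log2)/2}$. There $\kappa=0$, and the truncation in Lemma \ref{lem:dec} changes the covariance to leading order. The condition $m=o(N/\log N)$ in Theorem \ref{thm:main} keeps the coupling error below the size $e^{-O(m\log N)}$ of an overcrowded function. We do not know whether the Gaussian rate in part (iii) persists for larger $m$.
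\end{remark}

\end{document}
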